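# A Fifth-Power Law for Gene Regulatory Network Inference in the Linear Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QWENDY method of Wang and Tian infers a gene regulatory network on $n$ genes from covariance matrices at four time points. We study how many cells such inference requires. We use the same linear model, with Gaussian expression levels, bounded parameters, and an experiment of short duration $\tau$. Near every network, and for $\tau\ge 1/n$, any method needs at least order $n/\tau^5$ cells to guarantee a small error, however many time points it uses. We give a spectral method that attains this bound with four time points, under two regularity conditions. For $\tau\ge(\log n)/n$, these conditions hold with high probability after a Gaussian perturbation of fixed size is added to any bounded network. In contrast, near every network, QWENDY needs at least order $n^2/\tau^4$ cells. On regular networks, its cell requirement can therefore be reduced by a factor of at least order $n\tau$, down to $n/\tau^5$, and no further.

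## 1 Introduction

A gene regulatory network (GRN) on $n$ genes can be described by a matrix $A$, whose entry $A_{ij}$ is the effect of gene $i$ on gene $j$. Single-cell sequencing destroys the cells it measures, so $A$ has to be inferred from unrelated samples taken at different times.

In the linear model behind WENDY [1] and QWENDY [2], covariance matrices at consecutive time points satisfy $K_{j+1}=B^{\mathrm T}K_jB$, where $B=I+tA$ and the time step $t$ is small. QWENDY uses $K_0,K_1,K_2$ to list $2^n$ candidates for $B$. It then uses $K_3$ and the mean levels to select one. Its analysis assumes that the covariance matrices are known exactly.

In practice these matrices are estimated from finitely many cells. We ask how many cells are necessary, whether QWENDY uses them well, and whether more time points would help.

Suppose that $N$ cells are measured during an experiment of small duration $\tau$, and define the error of an estimate $\hat A$ as $\|\hat A-A\|_{\mathrm F}^2/n$. For Gaussian expression levels and bounded parameters, we prove the following.

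- A new method, SQWENDY (S for simultaneous), has expected error $O(n/(N\tau^5))$ once $N\ge n/\tau^5$. It uses four time points and requires two regularity conditions (Theorem 1).
- For $\tau\ge1/n$, every method has worst-case error $\Omega(\min\{1,n/(N\tau^5)\})$ on a neighborhood of fixed radius around any network. This allows any number of time points, chosen adaptively (Theorem 2(a)).
- On the same neighborhood, QWENDY has worst-case error $\Omega(\min\{1,n^2/(N\tau^4)\})$. This remains true if an oracle selects the best of its $2^n$ candidates (Theorem 2(b)).
- For $\tau\ge(\log n)/n$, a Gaussian perturbation of any bounded network is regular with high probability. The constants depend on the size of the perturbation but not on $n$ (Theorem 3).

The exponent five has a heuristic explanation. The hard part of $A$ is a rotation, and a rotation is visible only because the shape of the cell population changes. Take two principal directions whose rates of variance change differ by $\delta$. Rotating one toward the other at unit speed changes the covariance matrices by about $\tau^2(\delta+\tau)$. A typical direction has about $n\tau$ partners with $\delta\le\tau$, and each contributes a variance of $1/(N\tau^6)$. The total is $n/(N\tau^5)$.

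Section 2 reviews related work. Section 3 presents SQWENDY and bounds its error. Section 4 proves the lower bounds, and Section 5 treats random networks. Sections 6 and 7 contain conclusions and limitations.

## 2 Literature review

The closest results concern identifiability from exact data. WENDY [1] uses two covariance matrices, which leave an orthogonal matrix undetermined, and QWENDY [2] uses four. Aalto, Lamoline and Gonçalves [3] had shown that means and covariances at three time points can already identify a discrete-time linear system. They examined robustness numerically. Weinreb et al. [4] pointed out the rotational ambiguity of snapshot data, and Guan et al. [5] characterized it for linear stochastic differential equations.

Recent statistical results concern nonparametric models in a fixed dimension. Nguyen and Malysheva [6] observe that a linear rotation is invisible when it commutes with all whitened covariance matrices. They also derive a conditional lower rate in a linearized experiment. Li, Cheng and Wong [7] find minimax rates for the optimal transport displacement between two close snapshots, a target that excludes rotation. The constants in both papers depend on the dimension. We know of no earlier matching bounds in $n$ and $\tau$ for the model of [2], and no earlier separation in sample size between three and four time points.

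Several of our tools come from elsewhere. Solving simultaneous conjugacy equations through a null vector is standard in robot calibration [8]. Our lower bounds use Fano's method with rotations between close eigenvalues, which are also the source of difficulty in principal component analysis [9]. Our second regularity condition is a form of quantum expansion. Its verification adapts the matrix Cheeger inequality in [10] and a union bound over projections, as used for random quantum expanders [11]. The perturbation viewpoint is that of smoothed analysis [12].

## 3 Methods

### 3.1 Setup

Let $n\ge3$. The available time points are $0,t,\ldots,Jt$ with $J\ge3$, and the duration is $\tau=Jt$. QWENDY corresponds to $J=3$. A *system* is a tuple $\theta=(A,K_0,\mathbf x_0,\mathbf c)$. As in [2], its covariance matrices and mean row vectors satisfy
$$B=I+tA,\qquad K_{j+1}=B^{\mathrm T}K_jB,\qquad \mathbf x_{j+1}=\mathbf x_jB+t\mathbf c. \tag{1}$$
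A cell measured at time $jt$ is an independent Gaussian vector with mean $\mathbf x_j$ and covariance $K_j$. The error of an estimate is
$$\ell(\hat A,A)=\|\hat A-A\|_{\mathrm F}^2/n .$$
We write $\|\cdot\|$ for the operator norm of a matrix or linear map, and for the Euclidean norm of a vector. We write $[X,Y]=XY-YX$, and a superscript $+$ denotes the pseudoinverse.

Fix $\kappa\ge1$. A system is **$\kappa$-bounded** if
$$\|A\|\le\kappa,\qquad \kappa^{-1}I\preceq K_0\preceq\kappa I,\qquad \|\mathbf x_1-\mathbf x_0\|\le\kappa t\sqrt n .$$
The trivial estimate $\hat A=0$ then has error at most $\kappa^2$. Define
$$\tilde A=K_0^{1/2}AK_0^{-1/2},\qquad S=\tilde A+\tilde A^{\mathrm T},\qquad Q=\tilde A^{\mathrm T}S+S\tilde A .$$
To leading order, $S$ and $Q$ are the velocity and acceleration of the whitened covariance matrix. A $\kappa$-bounded system is **$\kappa$-regular** if it satisfies two conditions:

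**(R1)** Every interval of length $\tau$ contains at most $\kappa n\tau$ eigenvalues of $S$.

**(R2)** $\|[S,Y]\|_{\mathrm F}^2+\|[Q,Y]\|_{\mathrm F}^2\ge\kappa^{-2}\|Y\|_{\mathrm F}^2$ for every real matrix $Y$ with trace zero.

Condition (R1) implies $\tau\ge1/(\kappa n)$. It does not require distinct eigenvalues.

In Sections 3 and 4, the positive constants $c,C,\tau_0$ depend only on $\kappa$, and $c,C$ may change from line to line. We assume $\tau\le\tau_0\le1$, with $\tau_0$ sufficiently small. For $j\le J$, a $\kappa$-bounded system then has $\|B^j-I\|\le Cjt\le1/2$, and the eigenvalues of $K_j$ lie in $[1/(2\kappa),2\kappa]$.

We use two standard Gaussian estimates.

**(G1)** For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt q+s$ of $\sqrt p$, with probability at least $1-2e^{-s^2/2}$ [13, Corollary 5.35].

**(G2)** A Gaussian vector in $\mathbb R^d$ with covariance $\succeq I$ lies in a given ball of radius $u\sqrt d$ with probability at most $(\sqrt e\,u)^d$. This follows by multiplying the volume of the ball by the density bound $(2\pi)^{-d/2}$.

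### 3.2 Algorithm details

Let $r=\lfloor J/3\rfloor$ and $h=rt$, so that $\tau/5\le h\le\tau/3$. We use the time points $0,h,2h,3h$. Write $\Sigma_i=K_{ir}$ and $B_h=B^r$. Then $\Sigma_{i+1}=B_h^{\mathrm T}\Sigma_iB_h$.

**Step (1).** As in QWENDY, the first two covariance matrices reduce the unknown to an orthogonal matrix. With $R_i=\Sigma_i^{1/2}$, the matrix
$$U=R_0B_hR_1^{-1}$$
satisfies $U^{\mathrm T}U=I$.

**Step (2).** We impose the two remaining equations simultaneously. Define
$$\begin{aligned}
M_1&=R_0^{-1}(\Sigma_1-\Sigma_0)R_0^{-1}, & M_2&=R_0^{-1}(\Sigma_2-2\Sigma_1+\Sigma_0)R_0^{-1},\\
M_1'&=R_1^{-1}(\Sigma_2-\Sigma_1)R_1^{-1}, & M_2'&=R_1^{-1}(\Sigma_3-2\Sigma_2+\Sigma_1)R_1^{-1}.
\end{aligned}\tag{2}$$
Then $M_i'=U^{\mathrm T}M_iU$. Hence $U$ lies in the kernel of the linear map
$$\mathcal L(X)=(M_1X-XM_1',\;M_2X-XM_2'). \tag{3}$$
Both its domain and its codomain carry the Frobenius inner product.

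**Lemma 1.** *For a $\kappa$-regular system, the kernel of $\mathcal L$ is spanned by $U$. Its nonzero singular values are at least $ch^2$, and*
$$\operatorname{tr}\big((\mathcal L^*\mathcal L)^+\big)\le Cn^2/h^3 .$$

*Proof.* Let $\tilde B=R_0B_hR_0^{-1}=(I+t\tilde A)^r=I+h\tilde A+O(h^2)$. With remainders measured in operator norm,
$$M_1=\tilde B^{\mathrm T}\tilde B-I=hS+O(h^2),\qquad M_2=\tilde B^{\mathrm T}M_1\tilde B-M_1=h^2Q+O(h^3).$$
The matrices orthogonal to $U$ are those of the form $YU$ with $\operatorname{tr}Y=0$. For these, $\mathcal L(YU)=([M_1,Y]U,[M_2,Y]U)$. Since $h\le1$, condition (R2) gives
$$\|\mathcal L(YU)\|_{\mathrm F}\ge h^2\Big(\|[M_1/h,Y]\|_{\mathrm F}^2+\|[M_2/h^2,Y]\|_{\mathrm F}^2\Big)^{1/2}\ge h^2(\kappa^{-1}-Ch)\|Y\|_{\mathrm F}.$$
For small $\tau_0$, this proves the first two claims. It also gives
$$h\|[S,Y]\|_{\mathrm F}\le\|[M_1,Y]\|_{\mathrm F}+Ch^2\|Y\|_{\mathrm F}\le C\|\mathcal L(YU)\|_{\mathrm F}.$$
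Therefore, when $\operatorname{tr}Y=0$,
$$C\|\mathcal L(YU)\|_{\mathrm F}^2\ge h^2\|[S,Y]\|_{\mathrm F}^2+h^4\|Y\|_{\mathrm F}^2 .$$

Let $s_1,\dots,s_n$ be the eigenvalues of $S$. The right side is the quadratic form of an operator with eigenvalues $h^2(s_i-s_j)^2+h^4$, and this operator preserves the trace-zero matrices. Inversion reverses the order of positive definite operators, so
$$\operatorname{tr}\big((\mathcal L^*\mathcal L)^+\big)\le C\sum_{i,j}\frac1{h^2(s_i-s_j)^2+h^4}.$$
By (R1), for each $i$ and each integer $l\ge0$, at most $2\kappa n\tau$ indices $j$ satisfy $l\tau\le|s_i-s_j|<(l+1)\tau$. The double sum is thus at most
$$2\kappa n^2\tau h^{-4}\sum_{l\ge0}(1+l^2)^{-1}\le Cn^2/h^3.\qquad\square$$

**Step (3).** Replace each $\Sigma_i$ by the unbiased sample covariance $\hat\Sigma_i$, which gives $\hat R_i$ and $\hat{\mathcal L}$. Let $\hat U$ minimize $\|\hat{\mathcal L}(X)\|_{\mathrm F}$ subject to $\|X\|_{\mathrm F}^2=n$, and choose its sign so that $\operatorname{tr}\hat U\ge0$. This is a symmetric eigenvalue problem of size $n^2$.

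The usual perturbation bound, which is the first inequality below, would give only the exponent six. The second inequality gives five.

**Lemma 2.** *Let $L$ be a linear map between Euclidean spaces. Suppose its kernel is spanned by $u\neq0$ and its nonzero singular values are at least $g$. Let $\hat u$ minimize $\|(L+E)x\|$ subject to $\|x\|=\|u\|$, with $\langle\hat u,u\rangle\ge0$. Then*
$$\|\hat u-u\|\le3\|u\|\frac{\|E\|}{g},\qquad \|\hat u-u\|\le\sqrt2\,\|L^+Eu\|+6\|u\|\frac{\|E\|^2}{g^2}.$$

*Proof.* Rescale so that $\|u\|=1$. Write $\hat L=L+E$ and $\hat u=\alpha u+z$, with $z\perp u$ and $0\le\alpha\le1$. Then $\|\hat u-u\|^2=2(1-\alpha)\le2\|z\|^2$.

By minimality, $\|\hat L\hat u\|\le\|\hat Lu\|\le\|E\|$. Hence $g\|z\|\le\|L\hat u\|\le2\|E\|$, which proves the first inequality.

The minimizer satisfies $\hat L^*\hat L\hat u=\lambda\hat u$ with $0\le\lambda\le\|E\|^2$. Equivalently,
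$$L^*Lz+L^*E\hat u+E^*\hat L\hat u=\lambda\hat u .$$
Applying $(L^*L)^+$ gives
$$z=-\alpha L^+Eu-L^+Ez+(L^*L)^+(\lambda\hat u-E^*\hat L\hat u).$$
Each of the last two terms has norm at most $2\|E\|^2/g^2$. $\square$

**Step (4).** Set $\hat B_h=\hat R_0^{-1}\hat U\hat R_1$. Obtain $\hat Z$ from $\hat B_h-I$ by lowering every singular value above $1/2$ to $1/2$. Output
$$\hat A=\big((I+\hat Z)^{1/r}-I\big)/t, \tag{4}$$
where the root is defined by the binomial series. When $J=3$, this is simply $\hat Z/t$.

> **Algorithm 1: the SQWENDY method.**
> 1. **Input** $m=\lfloor N/4\rfloor$ cells at each of the times $0,h,2h,3h$.
> 2. **Calculate** the sample covariance matrices, and form $\hat{\mathcal L}$ by Eqs. (2) and (3).
> 3. **Calculate** an eigenvector $\hat U$ for the smallest eigenvalue of $\hat{\mathcal L}^*\hat{\mathcal L}$, with $\|\hat U\|_{\mathrm F}^2=n$ and $\operatorname{tr}\hat U\ge0$.
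> 4. **Output** $\hat A$ from Eq. (4).

### 3.3 Accuracy of the SQWENDY method

**Theorem 1.** *Let the system be $\kappa$-regular, let $\tau\le\tau_0$, and let $N\ge n/\tau^5$. Then the output of Algorithm 1 satisfies*
$$\mathbb E\,\ell(\hat A,A)\le C\frac{n}{N\tau^5}.$$

*Proof.* For small $\tau_0$ we have $m\ge2n$, so the sample covariance matrices are almost surely invertible. Let $\Delta=\max_i\|\hat\Sigma_i-\Sigma_i\|$. Integrating (G1) gives
$$\mathbb E\Delta^4\le C(n/m)^2. \tag{5}$$
Let $\mathcal G$ be the event $\Delta\le c_1h^2$, where $c_1$ is a small constant.

We first linearize $E=\hat{\mathcal L}-\mathcal L$ on $\mathcal G$. Apply the resolvent identity to
$$\Sigma^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(\Sigma+sI)^{-1}\,ds .$$
It shows that $\hat R_i^{-1}-R_i^{-1}$ is a deterministic linear function of $\hat\Sigma_i-\Sigma_i$, plus a remainder of operator norm at most $C\Delta^2$. The linear function has norm at most $C$ with respect to both the operator norm and the Frobenius norm. Also $\|\hat R_i-R_i\|\le C\Delta$, because $R_i=\Sigma_iR_i^{-1}$. Substitution in Eqs. (2) and (3) gives
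$$\|E\|\le C\Delta,\qquad \|E(U)-\xi\|_{\mathrm F}\le C\sqrt n\,\Delta^2, \tag{6}$$
where $\xi$ is the image of $(\hat\Sigma_i-\Sigma_i)_{i=0}^3$ under a deterministic linear map of norm at most $C$ for the Frobenius norm.

For a symmetric matrix $X$, the variance of $\operatorname{tr}(X\hat\Sigma_i)$ is $2\|R_iXR_i\|_{\mathrm F}^2/(m-1)$. So $\xi$ is centered, and its covariance operator has norm at most $C/m$. By Lemma 1,
$$\mathbb E\|\mathcal L^+\xi\|_{\mathrm F}^2\le\frac Cm\operatorname{tr}\big((\mathcal L^*\mathcal L)^+\big)\le\frac{Cn^2}{mh^3}. \tag{7}$$

Next we check the sign of $\hat U$. Both $\|B_h-I\|$ and $\|\Sigma_1-\Sigma_0\|$ are at most $Ch$. Hence $\|U-I\|\le Ch$ and $\operatorname{tr}U\ge n/2$. On $\mathcal G$, with $c_1$ small, the first inequality of Lemma 2 places whichever of $\pm\hat U$ has nonnegative inner product with $U$ within $\sqrt n/4$ of $U$. That matrix has trace at least $n/4$, so it is $\hat U$.

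The second inequality of Lemma 2 and Eq. (6) now give, on $\mathcal G$,
$$\|\hat B_h-B_h\|_{\mathrm F}\le C\big(\|\hat U-U\|_{\mathrm F}+\sqrt n\,\Delta\big)\le C\Big(\|\mathcal L^+\xi\|_{\mathrm F}+\frac{\sqrt n\,\Delta^2}{h^4}+\sqrt n\,\Delta\Big). \tag{8}$$

Finally, let $Z=B_h-I$. For small $\tau_0$, we have $\|Z\|\le1/2$ and $(I+Z)^{1/r}=B$. Truncating singular values is the Frobenius projection onto the convex set $\{X:\|X\|\le1/2\}$, so $\|\hat Z-Z\|_{\mathrm F}\le\|\hat B_h-B_h\|_{\mathrm F}$. Since $k\big|\binom{1/r}{k}\big|\le1/r$ for $k\ge1$,
$$\|\hat A-A\|_{\mathrm F}\le\frac1{tr}\sum_{k\ge1}2^{1-k}\|\hat Z-Z\|_{\mathrm F}=\frac2h\|\hat Z-Z\|_{\mathrm F}.$$
In particular, $\ell(\hat A,A)\le4/h^2$ always. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\,\mathbb E\Delta^4/h^8$. Combining these bounds with Eqs. (5), (7) and (8),
$$\mathbb E\,\ell(\hat A,A)\le C\Big(\frac n{mh^5}+\frac{n^2}{m^2h^{10}}+\frac n{mh^2}\Big).$$
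The hypothesis on $N$ gives $n/(mh^5)\le C$, so the right side is at most $Cn/(N\tau^5)$. $\square$

## 4 Limits on the performance of all methods

For a system $\theta$, let $\mathcal V_\rho(\theta)$ be the set of systems $\theta'$ that have the same $K_0,K_1,\mathbf x_0,\mathbf x_1$ and satisfy $\|A'-A\|\le\rho$.

We give the inference method several advantages. It may know $\theta$ and $\rho$, use randomness, and choose the time point of each cell after seeing the previous cells. It may also output a list of up to $2^n$ matrices. Its error is then the smallest error on the list.

**Theorem 2.** *Let $\theta$ be any $\kappa$-bounded system, let $\tau\le\tau_0$, and let $0<\rho\le1$. Consider a method that measures $N$ cells.*

*(a) There is a system in $\mathcal V_\rho(\theta)$ on which, with probability at least $1/2$, its error is at least*
$$c\min\Big\{\rho^2,\ \frac n{N\tau^5},\ \frac{n^2}{N\tau^4}\Big\}.$$

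*(b) If the method uses only the time points $0,t,2t$, the same statement holds with*
$$c\min\Big\{\rho^2,\ \frac{n^2}{Nt^4}\Big\}.$$

*Proof.* Multiply every expression vector on the right by $K_0^{-1/2}$. This replaces $A$ by $\tilde A$ and changes all relevant norms by factors that depend only on $\kappa$. We may therefore assume $K_0=I$.

Put $S_t=(K_1-I)/t$, so that $\|S_t\|\le C$. Since $K_{j+1}-K_j=t(B^j)^{\mathrm T}S_tB^j$, we have
$$\|K_j-I-jtS_t\|\le C\tau^2\qquad(j\le J). \tag{9}$$
Take $k=\max\{3,\lceil n\tau\rceil\}$ for part (a), and $k=3$ for part (b).

**Step (1): a random family of systems.** Order the eigenvalues of $S_t$, and form $\lfloor n/k\rfloor$ disjoint groups of $k$ consecutive eigenvalues. The widths of these groups sum to at most $2\|S_t\|$. Hence some $q\ge n/(4k)$ groups each have width at most $Ck/n$.

Let $p=\lfloor(k-1)/2\rfloor\ge k/4$. In the span of the eigenvectors of each of these $q$ groups, choose $2p$ orthonormal vectors orthogonal to $\mathbf v_0=\mathbf x_1-\mathbf x_0$. For $0<\epsilon\le1$, let $\Omega$ act on the vectors of group $b$ as
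$$\frac{\epsilon}{4\sqrt p}\begin{pmatrix}0&G_b\\-G_b^{\mathrm T}&0\end{pmatrix},$$
and let it vanish on the orthogonal complement of all chosen vectors. Here $G_1,\dots,G_q$ are independent $p\times p$ standard Gaussian matrices, each conditioned on $\|G_b\|\le4\sqrt p$. By (G1), each conditioning event has probability at least $1/2$.

The tuple $G=(G_b)$ has $d=qp^2\ge nk/64$ entries. The matrix $\Omega$ is skew-symmetric, and
$$\|\Omega\|\le\epsilon,\qquad \mathbf v_0\Omega=0,\qquad \|[S_t,\Omega]\|_{\mathrm F}\le \frac{Ck}{n}\|\Omega\|_{\mathrm F}\le\frac{Ck\epsilon}{\sqrt n}. \tag{10}$$
Set $O=e^{t\Omega}$, $B'=OB$ and $A_G=(B'-I)/t$. Keep $K_0$ and $\mathbf x_0$, and choose $\mathbf c'$ so that $\mathbf x_1'=\mathbf x_1$. Then $K_1'=K_1$ and $\|A_G-A\|\le2\epsilon$. The new system belongs to $\mathcal V_\rho(\theta)$ if $\epsilon\le c\rho$.

**Step (2): the data change very little.** The covariance matrices satisfy
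$$K_{j+1}'-K_{j+1}=B^{\mathrm T}\big(O^{\mathrm T}(K_j'-K_j)O+O^{\mathrm T}K_jO-K_j\big)B. \tag{11}$$
Differentiating $e^{-s\Omega}K_je^{s\Omega}$ in $s$ gives $\|O^{\mathrm T}K_jO-K_j\|_{\mathrm F}\le t\|[K_j,\Omega]\|_{\mathrm F}$. By Eqs. (9) and (10), this is at most $Ct\tau(k/n+\tau)\sqrt n\,\epsilon$. There are at most $J=\tau/t$ steps, and $\|B\|^{2J}\le C$. Thus
$$\|K_j'-K_j\|_{\mathrm F}\le C\tau^2(k/n+\tau)\sqrt n\,\epsilon .$$

For the means, put $\mathbf v_j=\mathbf x_{j+1}-\mathbf x_j=\mathbf v_0B^j$, and likewise $\mathbf v_j'=\mathbf v_0(OB)^j$. Since $\mathbf v_0O=\mathbf v_0$,
$$\mathbf v_{j+1}'-\mathbf v_{j+1}=(\mathbf v_j'-\mathbf v_j)OB+(\mathbf v_j-\mathbf v_0)(O-I)B .$$
The last term has norm at most $C\tau t^2\sqrt n\,\epsilon$. Summing twice gives $\|\mathbf x_j'-\mathbf x_j\|\le C\tau^3\sqrt n\,\epsilon$.

All covariance eigenvalues are bounded above and away from zero. The Kullback–Leibler divergence for one cell is therefore at most $C(\|K_j'-K_j\|_{\mathrm F}^2+\|\mathbf x_j'-\mathbf x_j\|^2)$.

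Let $\mathbb P_G$ and $\mathbb P_0$ be the laws of the whole experiment under the new system and under $\theta$. In part (a) we have $\tau\le k/n$. The chain rule, which also covers adaptive choices of time points, gives
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_0)\le CN\tau^4k^2\epsilon^2/n. \tag{12}$$
In part (b), the means $\mathbf x_0,\mathbf x_1,\mathbf x_2$ and the matrices $K_0,K_1$ are unchanged. Eq. (11) gives $\|K_2'-K_2\|_{\mathrm F}\le Ct^2\|[S_t,\Omega]\|_{\mathrm F}$. So Eq. (12) holds with $t$ in place of $\tau$.

Choose
$$\epsilon^2=c\min\Big\{\rho^2,\frac{n^2}{N\tau^4k}\Big\}, \tag{13}$$
again with $t$ in place of $\tau$ in part (b). For small $c$, the divergence is at most $d/2$.

**Step (3): a fixed list covers little of the family.** If $\|X\|,\|Y\|\le1/3$, the exponential series gives
$$\|e^X-e^Y\|_{\mathrm F}\ge(2-e^{1/3})\|X-Y\|_{\mathrm F}\ge\tfrac12\|X-Y\|_{\mathrm F}.$$
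The smallest singular value of $B$ is at least $1/2$, and $pn\le16d$. Hence any two members of the family satisfy
$$\ell(A_G,A_{G'})\ge\frac{\epsilon^2\|G-G'\|_{\mathrm F}^2}{128\,pn}\ge\frac{\epsilon^2\|G-G'\|_{\mathrm F}^2}{2048\,d}.$$
For a fixed matrix $\hat A$, the set of $G$ with $\ell(\hat A,A_G)<\delta\epsilon^2$ therefore lies in a ball of radius $C\sqrt{\delta d}$.

By (G2), a fixed list has error below $\delta\epsilon^2$ with probability at most $2^{n+q}(C\sqrt\delta)^d$ over $G$. Since $n+q\le Cd$, a small constant $\delta$ makes this probability at most $e^{-3d}$.

**Step (4): Fano's argument.** Let $\mathcal E$ be the event that the method has error below $\delta\epsilon^2$. Compare two joint laws of $G$ and the experiment. In the first, the experiment has law $\mathbb P_G$. In the second, it has law $\mathbb P_0$ and is independent of $G$.

The divergence between them is at most $d/2$ by Step (2). Under the second law, $\mathcal E$ has probability at most $e^{-3d}$ by Step (3). Writing $\mathbb P$ for the first law, the data processing inequality for the indicator of $\mathcal E$ gives
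$$3d\,\mathbb P(\mathcal E)-\log2\le d/2 .$$
Hence $\mathbb P(\mathcal E)<1/2$. For some value of $G$, the error is therefore at least $\delta\epsilon^2$ with probability at least $1/2$. Both claims follow from Eq. (13), since $k\le3\max\{1,n\tau\}$ in part (a) and $k=3$ in part (b). $\square$

**Corollary 1.** *Let $\theta$ be $\kappa$-bounded, let $J=3$ and $\tau=3t\le\tau_0$, and let $0<\rho\le1$. On some system in $\mathcal V_\rho(\theta)$, QWENDY with $N$ cells has expected error at least $c\min\{\rho^2,n^2/(N\tau^4)\}$.*

*Proof.* In the notation of [2], QWENDY returns $B=L_0^{-\mathrm T}P_1WP_2^{\mathrm T}L_1^{\mathrm T}$ for some diagonal sign matrix $W$. The matrices $L_0,L_1,P_1,P_2$ are computed from the cells at times $0,t,2t$, whichever covariance estimator is applied at each time point. The output thus belongs to a list of $2^n$ matrices built from those cells, and Theorem 2(b) applies. $\square$

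**Corollary 2.** *There are constants $\rho,\tau_0>0$, depending only on $\kappa$, such that for every $\tau\le\tau_0$, every $\kappa$-regular system $\theta$ and every $N\ge1$,*
$$c\min\Big\{1,\frac n{N\tau^5}\Big\}\le\inf_{\hat A}\ \sup_{\theta'\in\mathcal V_\rho(\theta)}\mathbb E_{\theta'}\ell(\hat A,A')\le C\min\Big\{1,\frac n{N\tau^5}\Big\}.$$
*The infimum is over all methods and all ways of allocating $N$ cells to the time points.*

*Proof.* The lower bound is Theorem 2(a), since (R1) gives $n\tau\ge1/\kappa$.

For the upper bound, note that
$$S+t\tilde A^{\mathrm T}\tilde A=(K_0^{-1/2}K_1K_0^{-1/2}-I)/t$$
is constant on $\mathcal V_\rho(\theta)$. Thus $\|S'-S\|\le Ct\rho$ and $\|Q'-Q\|\le C\rho$. For small $\rho$, each eigenvalue of $S$ moves by at most $\tau$, and every system in $\mathcal V_\rho(\theta)$ is $3\kappa$-regular. Apply Theorem 1 when $N\ge n/\tau^5$, and use $\hat A=0$ otherwise. $\square$

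## 5 Performance on random networks

It remains to show that regular systems are common, with $\kappa$ independent of $n$.

**Theorem 3.** *For every $\kappa_0\ge1$ and $0<\sigma\le1$, there are $\kappa$ and $n_0$ with the following property. Let $n\ge n_0$, $\|A_0\|\le\kappa_0$ and $\kappa_0^{-1}I\preceq K_0\preceq\kappa_0I$. Let*
$$A=A_0+\sigma G/\sqrt n,$$
*where $G$ is an $n\times n$ standard Gaussian matrix. With probability at least $1-1/n$, we have $\|A\|\le\kappa$, condition (R2) holds, and condition (R1) holds for all $\tau\ge(\log n)/n$.*

On this event and for such $\tau$, the system is $\kappa$-regular whenever $\|\mathbf x_1-\mathbf x_0\|\le\kappa t\sqrt n$.

We use the following result of Aizenman, Peled, Schenker, Shamis and Sodin [14, Theorem 2]. Let $X$ be a fixed real symmetric matrix, and let $V=(G+G^{\mathrm T})/\sqrt{2n}$. The probability that $X+V$ has at least $k$ eigenvalues in a given interval of length $w$ is at most $(C_0nw)^k/k!$, where $C_0$ is an absolute constant.

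*Proof.* In this proof, constants depend on $\kappa_0$ and $\sigma$. By (G1), there is a constant $\beta\ge1$ such that $\|A\|,\|S\|,\|Q\|\le\beta$ with probability at least $1-2e^{-n/2}$.

The covariance operator of $K_0^{1/2}GK_0^{-1/2}$ is at least $\kappa_0^{-2}$ times the identity. We may therefore write $\tilde A=A_1+\sigma_1G_1/\sqrt n$, where $\sigma_1=\sigma/\kappa_0$ and $G_1$ is a standard Gaussian matrix independent of $A_1$. Then
$$S=A_1+A_1^{\mathrm T}+\frac{\sigma_1(G_1+G_1^{\mathrm T})}{\sqrt n},\qquad Q=S^2+\tfrac12[S,A_1-A_1^{\mathrm T}]+[S,\Gamma], \tag{14}$$
where $\Gamma=\sigma_1(G_1-G_1^{\mathrm T})/(2\sqrt n)$ is independent of $(A_1,S)$. In any fixed real orthonormal basis, the entries of $\Gamma$ above the diagonal are independent with variance $\sigma_1^2/(2n)$.

**Step (1): the eigenvalues of $S$ are spread out.** Cover $[-\beta,\beta]$ by $O(n)$ consecutive intervals of length $(\log n)/n$. Apply [14] conditionally on $A_1$. For a large constant $C_1$, each interval contains more than $C_1\log n$ eigenvalues with probability at most $n^{-4}$.

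Outside an event of probability $O(n^{-3})$, we therefore have $\|S\|\le\beta$, and every interval of length $w\ge(\log n)/n$ contains at most $3C_1nw$ eigenvalues. This proves (R1).

Condition on such a pair $(A_1,S)$ from now on, and work in a real eigenbasis of $S$. Fix $w=1/(96C_1)$. A partition of $\mathbb R$ into consecutive half-open intervals of length $w$ divides the coordinates into a bounded number of nonempty blocks. Block $a$, which corresponds to the $a$th interval, has size $n_a\le n/32$.

**Step (2): projections do not nearly commute with $Q$.** Fix one such partition. We claim that there is a constant $\epsilon>0$, independent of the partition, for which the following holds outside an event of probability $2e^{-n}$. If $\|Q\|\le\beta$, then
$$\|[Q,P]\|_{\mathrm F}^2\ge\epsilon^2\operatorname{rank}P \tag{15}$$
for every block-diagonal complex orthogonal projection $P$ of rank at most $n/2$.

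First fix $P=\bigoplus_aP_a$, with block ranks $k_a$ and total rank $k\ge1$. Collect the entries of the blocks $Q_{ab}$ with $b\ge a+2$ into a real vector $\zeta$. By Eq. (14), these entries are independent Gaussian variables with variances at least $w^2\sigma_1^2/(2n)$.

The $(a,b)$ block of $[Q,P]$ is
$$(I-P_a)Q_{ab}P_b-P_aQ_{ab}(I-P_b),$$
and its two terms are orthogonal. Hence $\|[Q,P]\|_{\mathrm F}^2\ge\zeta^{\mathrm T}\Lambda\zeta$ for a complex orthogonal projection $\Lambda$ of rank
$$d=\sum_ak_a\sum_{b:\,|b-a|\ge2}(n_b-k_b)\ge k\Big(n-k-\frac{3n}{32}\Big)\ge\frac{kn}4 .$$
Since $\zeta$ is real, we may replace $\Lambda$ by its real part. That matrix has eigenvalues in $[0,1]$, trace $d$, and rank at most $2d$. So at least $d/2$ of its eigenvalues are at least $1/4$. Project $\zeta$ onto $\lceil kn/8\rceil$ of the corresponding eigenvectors and apply (G2). For small $\epsilon$, this gives
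$$\mathbb P\big(\|[Q,P]\|_{\mathrm F}\le2\epsilon\sqrt k\big)\le(C\epsilon)^{kn/8}. \tag{16}$$

Now let $P$ vary. It has the form $\sum_{l=1}^ku_lu_l^*$, where the $u_l$ are orthonormal and each is supported in one block. A block has real dimension at most $n/16$. The union of the unit spheres of the blocks can thus be covered by $(C/\epsilon)^{n/16}$ subsets of diameter at most $\epsilon/(4\beta)$.

For each $k$-tuple of these subsets that contains an orthonormal system, select one such system. This yields at most $(C/\epsilon)^{kn/16}$ block-diagonal projections. Every $P$ is within Frobenius distance $\epsilon\sqrt k/(2\beta)$ of one of them, say $P'$. If $\|Q\|\le\beta$, then $\|[Q,P-P']\|_{\mathrm F}\le\epsilon\sqrt k$.

By Eq. (16), the claim fails with probability at most
$$\sum_{k\ge1}(C/\epsilon)^{kn/16}(C\epsilon)^{kn/8},$$
which is at most $2e^{-n}$ for small $\epsilon$.

**Step (3): from projections to block-diagonal matrices.** Assume Eq. (15) and $\|Q\|\le\beta$. Let $Y\neq0$ be Hermitian and block-diagonal, with trace zero. Diagonalize $Y$ block by block. Let $y_i$ be its eigenvalues, and let $q_{ij}=|Q_{ij}|^2$ in the resulting basis. Then $\sum_jq_{ij}\le\beta^2$.

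Let $\mu$ be a median of the $y_i$. Since $\sum_iy_i=0$, we have $\sum_i(y_i-\mu)^2\ge\|Y\|_{\mathrm F}^2$. So one of the vectors $(y-\mu)_+$ and $(\mu-y)_+$, call it $z$, satisfies $\|z\|^2\ge\|Y\|_{\mathrm F}^2/2$. It has at most $n/2$ nonzero entries.

Apply Eq. (15) to the projection onto $\{i:z_i^2>s\}$ and integrate over $s>0$. By the Cauchy–Schwarz inequality,
$$\epsilon^2\|z\|^2\le\sum_{i,j}q_{ij}|z_i^2-z_j^2|\le\Big(\sum_{i,j}q_{ij}(y_i-y_j)^2\Big)^{1/2}2\beta\|z\|=2\beta\|z\|\,\|[Q,Y]\|_{\mathrm F}.$$
Therefore
$$\|[Q,Y]\|_{\mathrm F}\ge\gamma\|Y\|_{\mathrm F},\qquad\gamma=\epsilon^2/(3\beta). \tag{17}$$

**Step (4): general matrices.** Put $\eta=\gamma/(2\gamma+4\beta)$ and $H=\lceil2/\eta^2\rceil$. Shift one partition by multiples of $w/H$ to obtain $H$ partitions. Outside an event of probability $2He^{-n}$, Eq. (17) holds for all of them whenever $\|Q\|\le\beta$.

Let $Y$ be Hermitian with trace zero and $\|Y\|_{\mathrm F}=1$. Suppose that $\|[S,Y]\|_{\mathrm F}\le\eta w/(2H)$. Then the entries $Y_{ij}$ with $|s_i-s_j|\ge w/H$ have total squared modulus at most $\eta^2/4$. Every other pair $(i,j)$ is separated by at most one of the $H$ partitions.

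For some partition, the block-diagonal part $Y'$ of $Y$ therefore satisfies
$$\|Y-Y'\|_{\mathrm F}^2\le\eta^2/4+1/H\le\eta^2 .$$
Since $Y'$ is Hermitian with trace zero, Eq. (17) gives
$$\|[Q,Y]\|_{\mathrm F}\ge\gamma(1-\eta)-2\beta\eta=\gamma/2 .$$
Thus one of the two commutators always has norm at least a positive constant. This proves the inequality in (R2) for Hermitian matrices.

A real matrix with symmetric part $Y_1$ and skew-symmetric part $Y_2$ has the same trace and Frobenius norm as the Hermitian matrix $Y_1+\mathrm iY_2$. Their commutators with any real symmetric matrix also have equal Frobenius norms. Hence (R2) holds. The total failure probability is below $1/n$ for large $n$. $\square$

## 6 Conclusion

Table 1 gives the number of cells needed to guarantee an expected error of at most $\varepsilon$ on the neighborhood in Corollary 2.

| Method | Number of cells |
|---|---|
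| QWENDY, even with the best choice of signs | $\Omega\big(n^2/(\varepsilon\tau^4)\big)$ |
| Any method using only QWENDY's first three time points | $\Omega\big(n^2/(\varepsilon\tau^4)\big)$ |
| SQWENDY, with four time points | $O\big(n/(\varepsilon\tau^5)\big)$ |
| Any method, with any number of time points | $\Omega\big(n/(\varepsilon\tau^5)\big)$ |

*Table 1: Cell requirements near a $\kappa$-regular system, for small $\tau$ and $\varepsilon$.*

Three time points can identify a network from exact data [3], but the fourth has a separate statistical role. At a fixed duration, it lowers the cell requirement from at least quadratic to linear in the number of genes. QWENDY loses this gain because it fixes a finite list of candidates before it looks at $K_3$.

Further time points within the same duration improve the minimax error by at most a constant factor. Lengthening the experiment is much more effective, since the requirement decreases as $\tau^{-5}$ throughout the range considered here.

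## 7 Discussion

The lower bounds do not depend on the absence of intrinsic noise. Suppose Eq. (1) is replaced by $K_{j+1}=B^{\mathrm T}K_jB+tD$, where $D\succeq0$ is known and $\|D\|\le\kappa$. The term $tD$ cancels from the differences that give Eqs. (9) and (11), so Theorem 2 holds with the same proof. We have proved the upper bound only for $D=0$.

The alternatives constructed in Theorem 2 are Gaussian and generally dense. Methods that exploit sparsity, or higher moments of non-Gaussian populations, may need fewer cells on those classes.

We have not proved that Theorem 2(b) is attained, nor that Theorem 2(a) is attained when $\tau$ is much smaller than $1/n$. Our constants are not optimized. SQWENDY solves a larger eigenvalue problem than QWENDY, and we have not tested it on experimental data.
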